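# Every Allocation Rule Is Optimal for Some Degree of Risk-Aversion in a Multiarmed Bandit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A risk-neutral multiarmed bandit is solved by ranking the states of its arms. Under a dynamic coherent risk measure, a ranking is occasionally not enough. We ask which other allocation rules can become optimal as the degree of risk-aversion changes, and show that all of them can, in a single bandit. Given $K\ge2$, $n\ge1$, a discount factor, and any interval of mean-semideviation coefficients, we construct a $K$-armed bandit with $O(n)$ states per arm, $n$ of which are designated. Each of the $K^{n^K}$ ways of choosing an arm at the designated joint states is uniquely optimal for some coefficient in the interval. The same is true for either parameter of mean-AVaR. For any fixed law-invariant coherent risk measure other than the expectation and the worst case, the reward of a single-state arm can replace the risk parameter. It follows that the best priority policy may be optimal at a fraction of the states arbitrarily close to $1/K$, and this bound is sharp.**

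***Index Terms*—Coherent risk measures, dynamic risk-aversion, Gittins index, multiarmed bandit (MAB), parametric dynamic programming, priority policies.**

## I. Introduction

A Markovian multiarmed bandit (MAB) consists of several Markov chains, exactly one of which is advanced at each step. Its joint state space is exponentially large, yet its risk-neutral solution is simple. Gittins [1] showed that the states of all arms can be ranked so that playing the arm in the highest-ranked state is optimal. Such a *priority policy* remains optimal in the exponential utility model of Denardo *et al.* [2].

Malekipirbazari and Çavuş [3] formulate the problem with the dynamic coherent risk measures of [4] and propose risk-averse allocation indices (RAIs). They compare the RAI policy with the optimal policy over a range of risk parameters and find that the two agree, on average, at more than 98% of the states. They also report that, for their two risk measures, the optimal policy has no priority representation in 0.175% and 0.042% of the cases. A different index, based on retirement, is studied in [5] and, for robust bandits, by Caro and Das Gupta [6]. It is exact for one Markov arm facing a single-state arm. There, the decision at each state switches once as the reward of the single-state arm increases. With several Markov arms, this index can be suboptimal.

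These results establish that exceptions exist, but do not describe them. One might expect the optimal policy of a given bandit to stay close to a ranking and to pass through only a few forms as risk-aversion increases. For entropic risk in general Markov decision processes, Marthe *et al.* [7] exploit this kind of behavior by listing all policies that are optimal for some parameter value.

This article asks which allocation rules a single risk-averse bandit can make optimal as one parameter varies. We prove the following:

1) one bandit can make *every* rule on $n^K$ joint states uniquely optimal, as the risk parameter ranges over an arbitrarily short interval;

2) $O(n)$ states per arm suffice, with an absolute constant, so that arms of bounded size give a number of optimal policies doubly exponential in $K$;

3) for a fixed risk measure, the reward of a single-state arm has the same power;

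4) the worst-case similarity percentage of the best priority policy is exactly $100/K$.

We know of no earlier result of this kind for bandits. The closest in spirit are the indeterminacy theorem of Boldrin and Montrucchio [8] for optimal growth, in which the model changes with the policy, and the exponential lower bound of Murty [9] for parametric linear programs.

The construction rests on the known fact that nested evaluations of independent risks depend on the order of evaluation (see, e.g., [10]). We use this dependence to make the arms act as the digits of a counter. Two further ideas are borrowed. Neighbors grant each other permission to move by comparing flags, as in Dijkstra's protocols [11]. A table is stored in one real number and read by iterating a tent map, as in lower bounds for neural networks [12], [13].

## II. Problem Description and Preliminaries

We use the setting of [3].

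1) Arm $i\in\mathcal K=\{1,\dots,K\}$ is a Markov chain on a finite set $\mathcal X^i$ with cost function $g^i$. The joint state space is $\mathcal X=\prod_i\mathcal X^i$. We write $(y,x^{-i})$ for $x$ with its $i$th coordinate replaced by $y$.

2) One arm is played at each step. Its cost is paid and it makes a transition, while the other arms stay where they are.

3) The one-step risk measure $\rho$ depends only on the law of its argument. It is convex, monotone, translation invariant, and positively homogeneous.

4) For a discount factor $\beta\in(0,1)$, a cost sequence is evaluated by $Z_1+\rho(\beta Z_2+\rho(\beta^2Z_3+\cdots))$, where each $\rho$ is applied conditionally on the past.

An increasing affine transformation of all costs preserves the optimal decisions. We may therefore allow costs of either sign and make them nonpositive afterwards.

The two measures used in [3] are first-order mean-semideviation and mean-AVaR:

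$$\rho(Z)=\mathbb EZ+\kappa\,\mathbb E(Z-\mathbb EZ)_+,\qquad \kappa\in[0,1],\tag{1}$$

$$\rho(Z)=\lambda\mathbb EZ+(1-\lambda)\mathrm{AVaR}_\alpha(Z),\qquad\lambda\in[0,1],\ \alpha\in(0,1).\tag{2}$$

By [4], the optimal value $R$ is the unique solution of

$$R(x)=\min_{i}Q(x,i),\qquad Q(x,i)=g^i(x^i)+\beta\rho\big(R(Y,x^{-i})\big),\tag{3}$$

where $Y$ is the next state of arm $i$. The operator in (3) is a $\beta$-contraction. We call $Q(x,i)-R(x)$ the *gap* of arm $i$. The optimal arms are those with zero gap.

*Definition II.1:* Suppose that $n$ states of each arm are designated and numbered $0,\dots,n-1$, and let $\mathcal Y=\{0,\dots,n-1\}^K\subseteq\mathcal X$. An *allocation rule* is a map $\pi:\mathcal Y\to\mathcal K$. The bandit *implements* $\pi$ if $\pi(x)$ is the only optimal arm at every $x\in\mathcal Y$.

Let $\mathbf 1_p$ denote a Bernoulli variable with mean $p$. We assume the following throughout.

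*Assumption II.1:* For some $p\in(0,1)$,

$$q:=\rho(\mathbf 1_p)\in(0,1),\qquad \eta:=\rho(\mathbf 1_p)+\rho(\mathbf 1_{1-p})-1>0.$$

For (1) with $\kappa>0$, take $p=1/2$, so that $q=1/2+\kappa/4$ and $\eta=\kappa/2$. For (2) with $\lambda<1$, take $p<\min\{\alpha,1-\alpha\}$, so that $\eta=(1-\lambda)p/(1-\alpha)$ and $q=\lambda p+\eta$.

*Remark:* Among law-invariant coherent measures on $L^\infty$ of a standard atomless space, the assumption excludes only the expectation and the essential supremum. Every such measure is a supremum of mixtures of $\mathrm{AVaR}_\alpha$, $\alpha\in[0,1]$ [14], [15]. Unless $\rho=\mathbb E$, this gives $\rho(\mathbf 1_p)>p$ for all $p\in(0,1)$, and hence $\eta>0$. If $\rho(\mathbf 1_p)=1$ for all such $p$, the axioms give $\rho(Z)\ge z$ whenever $\mathbb P(Z\ge z)>0$, so $\rho$ is the essential supremum.

Every transition we use is deterministic or is a *coin*, which leads to a first successor with probability $p$ and to a second successor otherwise. If their values are $a$ and $b$, translation invariance and homogeneity show that the risk of the coin is

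$$N(a,b)=L(a,b)+\eta(b-a)_+,\qquad\text{where }L(a,b)=qa+(1-q)b.\tag{4}$$

Equivalently, an adversary gives the first successor the weight $q$ or the weight $q-\eta\ge0$.

## III. Auxiliary Problem and Embedding

We first describe an undiscounted problem in which the arms interact explicitly. We then show that a bandit with independent arms can reproduce it.

*Definition III.1:* An *exit problem* has $K$ arms, each with its own finite sets of *nodes* and *labels*, and the following structure.

1) Each node has type L, N, or E. A node $y$ of type L or N has two ordered successors $y',y''$. These edges form disjoint complete binary trees whose leaves are the E-nodes. A tree may consist of a single E-node. The *height* of a node is its distance to the leaves below it.

2) An E-node $y$ of arm $i$ has a label $\ell(y)$ and a *continuation* $y^+$, which is a node of a fixed height $D_i$. Put $\gamma_i=(1-q)\beta^{D_i+1}$. When $y$ is played, the arm moves to $y^+$ with probability $\gamma_i$. Otherwise it *exits*: it displays $\ell(y)$ forever and cannot be played again. An arm that has not exited is *active*.

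3) An exit from $y$ is charged $w(y,e)\ge0$ for each label $e$ already displayed by another arm. There are also a set $\mathcal A$ of E-nodes of arm 1, a label $e_*$ of another arm, and a parameter $\theta\in[0,4]$. An exit from $\mathcal A$ while $e_*$ is displayed is charged an additional $\theta$. The total charge at the joint state $x$ is denoted by $w_\theta(y,x)$.

4) The *reference probabilities* are $(q,1-q)$ at L- and N-nodes and $(1-\gamma_i,\gamma_i)$ at E-nodes. Let $P_e(y)$ be the reference probability that an arm started at $y$ exits with label $e$. We require $P_e(y)<1$ at every node and $P_e(y')=P_e(y'')$ at every N-node.

For an active arm $i$ at $y=x^i$, define, according to the type of $y$,

$$T_iU(x)=\begin{cases}L\big(U(y',x^{-i}),U(y'',x^{-i})\big),\\ N\big(U(y',x^{-i}),U(y'',x^{-i})\big),\\ (1-\gamma_i)\big[w_\theta(y,x)+U(\ell(y),x^{-i})\big]+\gamma_iU(y^+,x^{-i}).\end{cases}$$

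The value of the exit problem is given by

$$U(x)=\min_{i\text{ active}}T_iU(x),\tag{5}$$

with $U=0$ when no arm is active. Its gaps are $T_iU-U$.

By (4), equation (5) describes a finite turn-based stochastic game. Whatever the players do, an E-node is played within a bounded number of moves, and an exit then has probability at least $q$. A power of the operator is therefore a contraction. Hence the value of the game is the unique solution of (5), also on any set of states closed under the moves. It is bounded uniformly in $\theta$.

Call $(i,e)$ an *interaction* if label $e$ enters the charges of arm $i$. It involves arm $i$ and the arm owning $e$. Suppose that each arm is involved in at most $\Gamma$ interactions.

*Lemma III.1:* For every exit problem, there are a $K$-armed bandit $\mathcal B(c)$ and an increasing affine function $c(\theta)$ with the following properties.

a) The parameter $c$ is the cost of one absorbing state $o$ of arm 1. No other data depend on it.

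b) Every node is a state of its arm, and the L- and N-nodes are coins with their original successors. The number of states of each arm is at most its number of nodes times a constant depending only on $\Gamma$.

c) If $\theta\in[0,4]$ and all coordinates of $x$ are nodes, the gaps at $x$ in $\mathcal B(c(\theta))$ are a positive multiple of those in the exit problem.

Alternatively, $o$ can be the only state of an additional arm, which then has a positive gap at every such $x$.

*Proof:* We add tests that reproduce the charges, and then deterministic tails that pay for the outcomes of the tests.

*Step 1 (tests).* Attach to each E-node $y$ its own complete binary tree. All these trees have the same height $D$, which depends only on $\Gamma$. Their leaves are called *outcomes*. The parents of the outcomes have type N and are called *tests*. The other vertices have type L. The first successor of $y$ is now the root of its tree, and the second is $y^+$.

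Let $\mu_\tau>0$ be the reference probability of reaching test $\tau$ from its root. Give each test a *target* $e_\tau$ and an *amount* $w_\tau$ as follows.

- For each $e$ with $w(y,e)>0$, one test in the tree of $y$ has target $e$ and amount $w(y,e)$.
- In every test tree of arm 1, one fixed position, of probability $\mu_*$, is *reserved*. Its amount is $\theta$. Its target is $e_*$ if $y\in\mathcal A$, and otherwise a dummy label that is never displayed.
- All remaining tests have the dummy target and amount zero.

An arm anywhere in the tree of $y$ is regarded as displaying $\ell(y)$. This associates a state $\bar x$ of the exit problem with each extended state $x$. Let $P_e(x)$ be the reference probability that $e$ is eventually displayed, and put

$$\phi_\tau(x)=\frac{w_\tau}{\eta\mu_\tau}-M\big(1-P_{e_\tau}(x)\big).$$

By Definition III.1(4), we can fix $M$ so large that, for all $\theta\in[0,4]$,

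$$\eta\mu_\tau\,\phi_\tau(x)_+=w_\tau\mathbf 1\{e_\tau\text{ is displayed}\}.\tag{6}$$

*Step 2 (an undiscounted value).* Call an arm *pending* if it is at an inner vertex of a test tree. Let $\mu_\tau(x^i)$ be its reference probability of reaching $\tau$. Define $W(x)=U(\bar x)+\sum_i\psi_i(x)$, where

$$\psi_i(x)=\begin{cases}0,&\text{arm $i$ is active},\\ \sum_\tau\mu_\tau(x^i)\,\eta\,\phi_\tau(x)_+,&\text{arm $i$ is pending},\\ -(1-q)\phi_\tau(x),&x^i\text{ is the first outcome of }\tau,\\ q\,\phi_\tau(x),&x^i\text{ is the second outcome of }\tau.\end{cases}$$

Let $\hat T_i$ be the one-step operator on extended states with no charges. It applies $L$, $N$, or the weights $(1-\gamma_i,\gamma_i)$ to the two successors.

A move of a pending arm leaves $\bar x$ and all $\phi_\tau$ unchanged. Since $N(-(1-q)\phi,q\phi)=\eta\phi_+$, such a move gives $\hat T_iW=W$.

Now let an active arm $i$ move. The terms $\psi_j$ of arms at outcomes are preserved in reference mean. They also agree at the two successors of an N-node, by Definition III.1(4). By (6), the terms of pending arms change only upon an exit and cannot decrease. Upon an exit from $y$, the term $\psi_i$ becomes $w_\theta(y,\bar x)$, again by (6). Hence

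$$\hat T_iW(x)-W(x)\ge T_iU(\bar x)-U(\bar x),\tag{7}$$

with equality if no arm is pending. Thus $W=\min_i\hat T_iW$ whenever some arm is not at an outcome, the minimum being over such arms.

Call a function of one arm's state *neutral* if it is harmonic for the reference probabilities and agrees at the two successors of every vertex of type N. Adding a neutral function to $W$ leaves every difference $\hat T_iW-W$ unchanged. We use two such functions.

The first, $\chi(x^1)$, is the reference probability that arm 1 ends at an outcome of a reserved test. It is neutral because it equals $\mu_*$ at every node of arm 1 in the exit problem and agrees at the two outcomes of each test.

The second, $b$, is zero at the roots of the trees of the exit problem. It is propagated unchanged through type N, and through type L by

$$b(y')=b(y)+1-q,\qquad b(y'')=b(y)-q.$$

At the root of the test tree of $y$, choose the value that makes $b$ harmonic at $y$, and propagate in the same way. Set

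$$\widetilde W(x)=C+W(x)+\frac{(1-q)\theta}{\eta\mu_*}\chi(x^1)+\Lambda\sum_ib(x^i).$$

Since $b(y')-b(y'')=1$ at type L, we can fix $\Lambda$ so large that $\widetilde W(y',x^{-i})\ge\widetilde W(y'',x^{-i})$ at every such vertex, for all $x^{-i}$ and $\theta$. The constant $C$ is chosen below.

When all arms are at outcomes, $\widetilde W$ has the form

$$C+\sum_iu_i(x^i)+\sum_{k=1}^{\bar k}a_k\mathbf 1_{A_k}(x^{i_k})\mathbf 1_{B_k}(x^{j_k})+\frac{\theta}{\eta\mu_*}\mathbf 1_{\mathcal O}(x^1).\tag{8}$$

Here $\mathcal O$ is the set of second outcomes of reserved tests, $i_k\ne j_k$, and only the last term depends on $\theta$. Each interaction $(i,e)$ contributes two products. One has coefficient $qM$ and indicates that arm $i$ is at the second outcome of a test with target $e$ and that $e$ is displayed. The other has coefficient $(1-q)M$ and indicates a first outcome with $e$ not displayed. In particular, $a_k>0$.

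*Step 3 (tails).* Give cost zero to all nodes and inner vertices of test trees, and make each of them a coin. Make each outcome $x^i$ the first state of a deterministic *tail*. For a large $Z$, its successive costs are as follows.

1) For each $k$ with $i\in\{i_k,j_k\}$, in increasing order, there is one cost. It is $kZ+\alpha_k\mathbf 1_{A_k}(x^i)$ if $i=i_k$ and $kZ+\alpha_k\mathbf 1_{B_k}(x^i)$ if $i=j_k$, where $\alpha_k=a_k\beta^{2-2k}/(1-\beta)$.

2) Next comes one cost $(\bar k+i)Z+\tilde u_i(x^i)$.

3) The tail ends in an absorbing state. For $i\ge2$, its cost is $(\bar k+K+2)Z$. For $i=1$ and $x^1\notin\mathcal O$, its cost is $(\bar k+K+1)Z$. The tails starting in $\mathcal O$ end in $o$, whose cost is

$$c(\theta)=(\bar k+K+1)Z+\frac{(1-\beta)\theta}{\beta^{2\bar k+K}\eta\mu_*}.$$

In the alternative version, the tails starting in $\mathcal O$ end at cost $(\bar k+K+2)Z$, and $o$ forms a separate arm.

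For large $Z$, the costs along every tail are positive and nondecreasing. When all arms are on tails, always paying the smallest available cost minimizes every partial sum, and hence the discounted sum. Starting from outcomes, the two costs numbered $k$ contribute

$$\beta^{2k-2}\big[(1+\beta)kZ+\beta\alpha_k(\mathbf 1_{A_k}+\mathbf 1_{B_k})\big]+a_k\mathbf 1_{A_k}\mathbf 1_{B_k}.$$

The absorbing phase contributes a multiple of $Z$ plus the last term of (8). We can thus choose $\tilde u_i$, independently of $Z$ and $\theta$, so that the optimal cost from outcomes is exactly (8), with $C$ a positive multiple of $Z$. Each tail has at most $2\Gamma+2$ states, which proves the size bound.

*Step 4 (discounting).* Let $J$ be the value of the bandit under the restriction that a tail state, including $o$, may be played only when all arms are on tails. We first show that this restriction loses nothing.

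Fix a tail state with cost $g>0$. For a joint state $x$ containing it, let $x'$ result from playing it, and put $\zeta=\max_x[J(x)-\beta J(x')]$. If all arms are on tails, then $J(x)-\beta J(x')\le g$. Otherwise, the same zero-cost moves are allowed at $x$ and $x'$, and the axioms give $J(x)-\beta J(x')\le\beta\zeta$. Hence $\zeta\le g$. In the second case it follows that

$$J(x)\le\beta g+\beta J(x')<g+\beta J(x').$$

Thus $J=R$, and every excluded move has a positive gap.

Define $m=\beta^d$ at a vertex of a test tree at distance $d$ from the outcomes. At a node of height $d$ in arm $i$, define $m=q\beta^{D+1+d}/(1-\gamma_i)$. At types L and N, both successors have the $m$-value $m(y)/\beta$. At an E-node $y$, with successors $y'$ and $y''=y^+$,

$$\beta q\,m(y')=(1-\gamma_i)m(y),\qquad\beta(1-q)m(y'')=\gamma_im(y),\qquad m(y')>m(y'').$$

The last inequality is equivalent to $\beta^{D_i+1}<1$.

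Put $m(x)=\prod_im(x^i)$ and substitute $m\widetilde W$ into the restricted version of (3). At type L, the positive part in (4) vanishes by the choice of $\Lambda$. At type E, it vanishes for large $C$, because $m(y')>m(y'')$. Playing arm $i$ therefore yields $m(x)\hat T_i\widetilde W(x)$ for all three types. By Steps 2 and 3 and uniqueness, $R=m\widetilde W$ at all states where no arm has moved past its outcome. Equality in (7) now gives c). ■

## IV. Synchronization and Encoding

Fix $K\ge2$ and $n\ge1$. We build one exit problem in which the arms form a counter. Arm 1 applies a tent map once per count, and the initial state determines the number of counts. Put

$$B=4n,\qquad\delta=\eta q(1-q)^7\le1/8,\qquad f(z)=3|z|-2.$$

Each E-node of arm 1 will carry a *color* in $\{1,2,3,4\}$. For $v\in\mathbb R^4$ and a node $y$, let $v[y]$ be obtained by assigning $v_l$ to the leaves of color $l$ and evaluating the tree below $y$ with $L$ and $N$. The map $v\mapsto v[y]$ is monotone, convex, positively homogeneous, and nonexpansive in the maximum norm. Write $s(v)=v_1-v_2$ and $t(v)=v_3-v_4$.

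*Lemma IV.1:* There are four trees of height 9, with roots $y_1,\dots,y_4$, such that $F(v)=(v[y_1],\dots,v[y_4])$ satisfies

$$s(F(v))=\delta\big(3|s(v)|-2t(v)_+\big),\qquad t(F(v))=\delta\,t(v)_+.\tag{9}$$

*Proof:* Let all inner nodes of tree 4 have type L. Select the eight nodes of height one that are reached by taking the first successor exactly once. Each has weight $q(1-q)^7$. Give their successors the colors $(2,1)$ at three of them, $(1,2)$ at three others, and $(4,3)$ at the last two. All other leaves have color 4.

The other trees are copies of tree 4 in which some selected nodes have type N. These are the first six in tree 1, the last two in tree 2, and one of the last two in tree 3. By (4),

$$F_1-F_4=3\delta|s|,\qquad F_2-F_4=2\delta t_+,\qquad F_3-F_4=\delta t_+,$$

which gives (9). ■

The exit problem is defined as follows. The designated states are its *start nodes*.

1) For each *clock* $k\in\{0,\dots,2B-1\}$, arm 1 has a copy of the four trees. Start node $x^1$ has type N, and its successors are two additional leaves, of colors 2 and 1 in that order. These three nodes have clock $d_1=x^1$. A leaf with clock $k$ and color $l$ continues to the root of tree $l$ with clock $k+1\bmod 2B$. Thus $D_1=9$.

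2) For $1<j<K$, arm $j$ has a cycle of E-nodes with clocks $0,\dots,2B-1$. Arm $K$ has a path of E-nodes with clocks $0,\dots,B+2$, and the last of these continues to $B+1$. Thus $D_j=0$ for $j\ge2$.

3) For $j\ge2$, start node $x^j$ has type L and leads to the clock $d_j=4x^j+3-2\omega_j$, where $\omega_j\in\{0,1\}$. Its successors are ordered so that $\omega_j=1$ has reference probability $\min\{q,1-q\}$.

4) A node with clock $k$ has two flags, its *parity* $k\bmod2$ and its *lap* $\lfloor k/B\rfloor$. The start nodes of arms $j\ge2$ have parity 1 and lap 0, as do their successors. The label of an E-node records its arm and its flags. The only exception is node $B$ of arm $K$, which has its own label $e_*$, the *alarm*, carrying the flags of that node.

5) For neighboring arms, $i$ *blocks* $i+1$ if the lap of $i$ equals the parity of $i+1$. Otherwise, $i+1$ blocks $i$. This relation applies to labels as well as nodes. For a node $y$ of arm $i$ and a label $e$ of a neighbor, put

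$$G(e,y)=\frac5{q^2}+\frac5q\mathbf 1\{y\text{ blocks }e\}.$$

If $y$ is an E-node, an exit from $y$ while $e$ is displayed is charged

$$\frac{G(e,y)-\gamma_iG(e,y^+)}{1-\gamma_i}.\tag{10}$$

6) If arm 1 exits while the alarm is displayed, it also pays an *alarm charge* of $\theta$, 2, 1, or 0, according as its color is 1, 2, 3, or 4.

The charge (10) is nonnegative because $1-\gamma_i\ge q$. Definition III.1(4) holds because successive E-nodes have different parities and the labels of arm 1 depend only on its clock. Each arm has $O(n)$ nodes and at most five labels, and $\Gamma$ is an absolute constant.

Call a move *legal* unless it plays an E-node that is blocked by an active neighbor. Every maximal run of consecutive active arms contains an unblocked arm, since an oriented path has a source. Each such run therefore has a legal move.

Let $S(x)$ be a sum over the pairs of neighbors. A pair contributes $5/q^2$ if both arms are active, $G(e,y)$ if one displays $e$ and the other is at node $y$, and zero if both have exited. Put $h=U-S$. Finally, let $H\in\mathbb R^4$ be the unique solution of the contraction equation

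$$H=(1-\gamma_1)(\theta,2,1,0)+\gamma_1F(H).\tag{11}$$

Then $H\ge0$ and $\gamma_1F(H)\le H$, so $0\le\gamma_1^rF^r(H)\le H$ for all $r\ge0$.

*Lemma IV.2:* The following statements hold.

a) The function $h$ is the value of the problem in which (10) is replaced by a fine of $5/q$ for each active neighbor blocking the exiting arm. The gaps are unchanged, and only legal moves are optimal.

b) Suppose the alarm is not displayed. If some arm has exited or the clock of arm $K$ exceeds $B$, then $h(x)=0$.

c) If the alarm is displayed and arm 1 is active, then $h(x)=H[x^1]$.

*Proof:* Moves at L- and N-nodes preserve the flags, and hence $S$. Let arm $i$ play an E-node $y$, and consider one of its neighbors. If the neighbor is active, the mean contribution of the pair increases by $5(1-\gamma_i)/q$ when the neighbor blocks $y$, and is unchanged otherwise. If the neighbor displays $e$, the charge (10) plus the new contribution has mean $G(e,y)$, which is the old contribution. This identifies the equation for $h$ and shows that the gaps agree.

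All charges in this equation are nonnegative. Legal play incurs at most one alarm charge and no fine, so $0\le h\le4$. An illegal move costs at least $5(1-\gamma_i)/q\ge5$. This proves a).

In b), no alarm charge can arise if arm 1 or arm $K$ has exited, or if arm $K$ has passed $B$. In the remaining case, an arm $j$ with $1<j<K$ has exited. We can then make legal moves in the run containing arm 1 until arm 1 exits, without playing arm $K$. In every case, some legal policy costs nothing.

For c), consider the closed set of states displaying the alarm. Take the function equal to $H[x^1]$ when arm 1 is active and to zero otherwise. By (11), every move reproduces this function, apart from fines. Since a legal move exists, uniqueness gives c). ■

Call a state *running* if it is reachable from $\mathcal Y$ by legal moves, no arm has exited, and arm $K$ has not passed $B$. Playing arm $K$ at clock $B$ is the *final move*.

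For a running state $x$, let $x_\omega$ result from playing all remaining start nodes of arms $2,\dots,K$, with outcomes $\omega$. In terms of the clocks $k_i$ of $x_\omega$, define

$$r_K=B-k_K,\qquad r_i=B\big(r_{i+1}+\mathbf 1\{i\text{ blocks }i+1\}\big)-(k_i\bmod B)\quad(i<K).\tag{12}$$

These numbers count the E-moves that can still precede the final move. With $\mathbb E_\omega$ taken under the reference probabilities, put

$$V(x)=(1-\gamma_K)\,\mathbb E_\omega\Big[\prod_{i\in\mathcal K}\gamma_i^{r_i}\;F^{r_1}(H)\Big]\in\mathbb R^4.\tag{13}$$

*Lemma IV.3:* At every running state, all $r_i$ are nonnegative and $h(x)=V(x)[x^1]$. If arm 1 is at an L- or N-node, playing it is optimal. If it is at an E-node, playing any remaining start node is optimal.

*Proof:* At $x\in\mathcal Y$, each arm $i+1$ blocks arm $i$. Since $0\le d_j<B$,

$$r_i=B^{K-i+1}-\sum_{j\ge i}d_jB^{j-i}\ge1.\tag{14}$$

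Consider a legal E-move of arm $i$ other than the final move. Either $i=K$ and $k_K<B$, or $i$ blocks $i+1$. In both cases, nonnegativity of the counts implies $r_i\ge1$.

The move lowers $r_i$ by one. For $i<K$, this includes the case $k_i\bmod B=B-1$, in which the residue and the indicator in (12) both become zero. If $i>1$, the change of parity raises the indicator in $r_{i-1}$ from zero to one, so $r_{i-1}$ is unchanged. Hence all other counts are unchanged. The counts thus stay nonnegative, and legal moves among running states form no cycle.

Also, arm $i+1$ blocks arm $i$ until one of them makes an E-move. Therefore arm 1 makes no legal E-move before all other arms have left their start nodes.

We now use backward induction and Lemma IV.2 to evaluate each legal move in the equation for $h$.

1) An L- or N-move of arm 1 leaves $V$ unchanged and yields $V(x)[x^1]$.

2) A start move of an arm $j\ge2$ preserves $V$ in mean. By convexity, it yields at least $V(x)[x^1]$, with equality if $x^1$ is an E-node.

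3) A nonfinal E-move of arm $i$ yields zero upon exit, and otherwise lowers $r_i$ by one. For $i\ge2$, homogeneity shows that its value is $V(x)[x^1]$. For $i=1$, no average remains in (13), and the definition of $F$ gives the same value.

4) The final move yields $(1-\gamma_K)H[x^1]$. This is at least $V(x)[x^1]$, because $V(x)\le(1-\gamma_K)H$. Equality holds if all counts are zero.

If some arm is not at an E-node, a move of kind 1 or 2 attains equality. Suppose all arms are at E-nodes. If some $i$ blocks $i+1$, the smallest such $i$ has a move of kind 3. Otherwise, playing arm $K$ is legal. This move is of kind 3 if $r_K>0$. If $r_K=0$, then (12) and nonnegativity force all counts to vanish. Equality is therefore always attained. ■

*Proposition IV.1:* For every allocation rule $\pi$, there is $\theta\in[0,4]$ such that the set of optimal arms in the exit problem is $\{1,\pi(x)\}$ at every $x\in\mathcal Y$.

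*Proof:* By (9) and (11), $t(H)=(1-\gamma_1)/(1-\gamma_1\delta)>0$, and $z=s(H)/t(H)$ satisfies

$$z-\gamma_1\delta f(z)=(1-\gamma_1\delta)(\theta-2).$$

The left side is strictly increasing in $z$. Its absolute value on $[-1,1]$ is at most $5/4<2(1-\gamma_1\delta)$. Hence every $z\in[-1,1]$ is obtained from some $\theta\in[0,4]$. Moreover, (9) gives $s(F^r(H))=t(H)\delta^rf^r(z)$.

The map $f$ sends each of $[1/3,1]$ and $[-1,-1/3]$ onto $[-1,1]$. By taking preimages, we can choose $z$ so that $1/3\le|f^r(z)|\le1$ for $0\le r\le B^K$, with any prescribed signs.

By (14), the numbers $r_1=r_1(x,\omega)$ are distinct for distinct pairs $(x,\omega)$ with $x\in\mathcal Y$. Let $\epsilon_j$ be the outcome vector whose only nonzero coordinate is $\omega_j=1$. For every $x\in\mathcal Y$ and $j\ge2$, prescribe

- a positive sign at $r_1(x,0)$;
- a positive sign at $r_1(x,\epsilon_j)$ if $j=\pi(x)$, and a negative sign otherwise.

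Fix $x\in\mathcal Y$. By (13), $s(V(x))=\sum_\omega\Delta(\omega)$, where

$$\Delta(\omega)=A(\omega)\delta^{r_1}f^{r_1}(z),\qquad A(\omega)=(1-\gamma_K)t(H)\,\mathbb P(\omega)\prod_i\gamma_i^{r_i}>0.$$

The factor $A$ is nonincreasing in each $\omega_j$, because the counts (14) are nondecreasing and $\mathbb P(\omega_j=1)\le1/2$.

For $j\ge2$, let $\Sigma_0$ and $\Sigma_1$ be the sums of $\Delta(\omega)$ over $\omega_j=0$ and $\omega_j=1$. The least elements of these sets are $0$ and $\epsilon_j$. In each sum, the least element contributes at least $A\delta^{r_1}/3$ in absolute value, with $A$ and $r_1$ evaluated there. The other terms have distinct larger exponents, so together they contribute at most

$$A\delta^{r_1}\frac{\delta}{1-\delta}\le\frac{A\delta^{r_1}}7.$$

Thus $\Sigma_0>0$, while $\Sigma_1$ is positive if $j=\pi(x)$ and negative otherwise.

At a start node of arm 1, $v[x^1]=L(v_2,v_1)+\eta s(v)_+$. By Lemma IV.3, the gap of arm 1 is zero and the gap of arm $j$ is

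$$\eta\big[(\Sigma_0)_++(\Sigma_1)_+-(\Sigma_0+\Sigma_1)_+\big].$$

This vanishes exactly when $j=\pi(x)$. ■

## V. Universality of the Optimal Policy

It remains to break the tie with arm 1 and to transfer the role of $\theta$ to the risk parameter. Below, $C_0$ is an absolute constant, and $K\ge2$, $n\ge1$, and $\beta\in(0,1)$ are arbitrary.

*Theorem V.1:* Let $\rho$ satisfy Assumption II.1. There is a $K$-armed bandit with at most $C_0n$ states per arm and one absorbing state of adjustable cost $c$, such that every allocation rule is implemented for some $c$ in a fixed bounded interval. The same holds when the adjustable state instead forms an additional single-state arm.

*Proof:* Apply Lemma III.1 to the exit problem of Section IV. For each $\pi$, Proposition IV.1 gives $c_\pi\in[c(0),c(4)]$ for which the optimal set at each $x\in\mathcal Y$ is $\{1,\pi(x)\}$.

Lower the costs of all start nodes of arms $2,\dots,K$ by $\xi>0$, and denote the new action values by $Q_\xi$. There are finitely many rules and states, so one small $\xi$ keeps every positive gap positive. This settles the states with $\pi(x)=1$.

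Suppose $\pi(x)\ne1$, and put $\bar\beta=1+\beta+\dots+\beta^{K-1}$. Each arm plays a start node at most once. If arm 1 is played first, the discounted saving is at most $\xi(\bar\beta-1)$ on every path. Monotonicity and translation invariance give

$$Q_\xi(x,1)\ge R(x)-\xi(\bar\beta-1).$$

Instead, play $\pi(x)$, then arm 1, then the remaining start nodes, and continue optimally. By Lemma IV.3, all these moves had zero gap before the perturbation. The saving is deterministic, so

$$Q_\xi(x,\pi(x))\le R(x)-\xi(\bar\beta-\beta)<Q_\xi(x,1).$$

Hence $\pi(x)$ is the only optimal arm. ■

In the second version, the single-state arm is not optimal at any designated state for any $c_\pi$. Its reward nevertheless determines all choices among the other arms. In a risk-neutral bandit, that reward has no effect on their ranking.

*Theorem V.2:* Let $I$ be an interval of positive length, and let $\rho_\sigma$, $\sigma\in I$, satisfy Assumption II.1 with a common $p$. Suppose that $q_\sigma$ and $\eta_\sigma$ are continuous and that $q_\sigma$ is strictly monotone. Then there is one $K$-armed bandit, with at most $C_0n$ states per arm, that implements every allocation rule under $\rho_\sigma$ for some $\sigma\in I$.

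In particular, this conclusion holds for any interval of positive length of values of $\kappa$ in (1), of $\lambda$ in (2), or of $\alpha$ in (2) with $\lambda<1$ fixed.

*Proof:* Take the $K$-armed bandit of Theorem V.1 for an interior point of $I$. By (3) and (4), its action values are continuous in $\sigma$. Only finitely many strict inequalities are involved. Hence there is a subinterval $I'$ of positive length on which the cost $c_\pi$ implements $\pi$, for every $\pi$.

Replace the absorbing state $o$ by a coin of cost $A_0$. Its successors $o'$ and $o''$ have costs $-A_1$ and $-A_1-A_2$, with $A_2>0$, and both return to $o$. A complete round has risk-adjusted cost $(1+\beta)\hat c(\sigma)$, where

$$\hat c(\sigma)=\frac{A_0-\beta A_1-\beta(1-q_\sigma)A_2}{1+\beta}.$$

Fix $A_2$ and $A_0-\beta A_1$ so that $\hat c(I')$ contains $[c(0),c(4)]$. For each $\pi$, choose $\sigma_\pi\in I'$ with $\hat c(\sigma_\pi)=c_\pi$.

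Let $R$ be the value of the unmodified bandit for $\sigma_\pi$ and $c_\pi$. Extend it by

$$R(o',x^{-1})=-A_1+\beta R(o,x^{-1}),\qquad R(o'',x^{-1})=R(o',x^{-1})-A_2.$$

We check that this solves (3) for the modified bandit. At $o$, the gap of arm 1 is

$$(1+\beta)c_\pi+\beta^2R-R=(1+\beta)\big(c_\pi+\beta R-R\big),$$

which is a positive multiple of its former gap. All other gaps at old states are unchanged.

At $o'$ and $o''$, the gap of arm 1 is zero. The gap of any other arm is $(1-\beta)A_1$ plus a term independent of $A_1$. One large $A_1$ makes these gaps positive for all $\pi$. The extension is then the optimal value, and $\pi$ is implemented at $\sigma_\pi$.

For (1) and (2), the formulas following Assumption II.1 verify the hypotheses on a subinterval. ■

*Remark:* The linear number of states is optimal up to the constant, since each arm must contain its $n$ designated states. With $n=2$, arms of bounded size yield at least $K^{2^K}$ different optimal policies. In general, ordering the values $\sigma_\pi$ shows that the optimal arm at some state changes at least $(K^{n^K}-1)/n^K$ times as risk-aversion increases.

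*Remark:* For (1) and (2), the action values are continuous in the costs and transition probabilities. The conclusion of Theorem V.2 thus holds on a relatively open set of bandits. In particular, it holds for some bandit with rational costs and strictly positive rational transition probabilities.

## VI. Similarity of Priority Policies

The experiments of [3] assess a policy by its similarity percentage, that is, the percentage of states at which it agrees with an optimal policy. We count a state as an agreement whenever the chosen arm is optimal there. A priority policy may use any strict ranking of $\bigcup_i\mathcal X^i$, including one chosen with full knowledge of the instance.

*Theorem VI.1:* Fix $K\ge2$, $\beta\in(0,1)$, and a risk measure satisfying Assumption II.1. The infimum, over all $K$-armed bandits, of the largest similarity percentage of a priority policy is $100/K$.

*Proof:* Some arm is optimal at a fraction at least $1/K$ of the states. Ranking all its states first gives the lower bound.

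For the upper bound, fix $\varepsilon>0$ and draw $\pi$ uniformly at random. By Hoeffding's inequality, a fixed rule agrees with $\pi$ on more than a fraction $1/K+\varepsilon$ of $\mathcal Y$ with probability at most $\exp(-2\varepsilon^2n^K)$. Priority policies induce at most $(nK)!$ rules on $\mathcal Y$. Since $K\ge2$, we have

$$(nK)!\exp(-2\varepsilon^2n^K)<1$$

for large $n$. Some $\pi$ therefore agrees with every priority rule on at most that fraction of $\mathcal Y$. Implement it by Theorem V.1.

Now add the same number of copies of each designated state. A copy has the cost and outgoing transitions of its original and no incoming transitions, so it has the same optimal decisions. Selecting one version of every designated state turns any priority policy into a priority rule on $\mathcal Y$. Averaging over these selections bounds the policy's agreement by $1/K+\varepsilon$ on the joint states made up of designated states and their copies. These states form a fraction of $\mathcal X$ that tends to one as the number of copies grows. ■

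An index computed from each arm separately, such as the Gittins index or the RAI, can do worse. In the second version of Theorem V.1, the indices of the $K$ Markov arms do not depend on $c$. With a fixed tie-breaking rule, they select one allocation rule $\pi_0$. Choose $\pi$ with $\pi(x)\ne\pi_0(x)$ for all $x$. At the cost $c_\pi$, the index policy then plays a suboptimal arm at all $n^K$ designated states.

## VII. Conclusion

Under the expectation, at most $(nK)!$ allocation rules on $n^K$ joint states can be uniquely optimal. Under an arbitrarily small amount of dynamic risk-aversion, all $K^{n^K}$ can, and a single bandit with $O(n)$ states per arm realizes them as its risk parameter varies. The exceptions to priority structure observed in [3] thus belong to a class that contains every allocation rule.

These results concern exact optimality. The gaps in the construction are extremely small, so the theorems are consistent with the small losses in cost reported for RAIs. One question for further work is how many rules a bandit can implement when the gaps must exceed a given tolerance. Another is whether Theorem V.1 extends to the essential supremum, which our argument does not cover.
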